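\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Sym}{\mathrm{Sym}_n}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\sw}{\mathsf{w}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
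\newtheorem{remark}[theorem]{Remark}

\title{No Dimension-Free Converse to Reverse Transportation:\\ Finite-Time Forgetting for Underdamped Langevin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reverse transportation inequalities bound the divergence between two transition laws of the underdamped Langevin semigroup $P_t$ from above, with dimension-free constants. We show that no such bound holds from below, even for strongly convex potentials. Specifically, for every friction and every $L>0$ there are $m>0$ and a finite time $T_*$ such that
\[
\inf\big\{\KL(\delta_zP_{T_*}|\delta_0P_{T_*})\;:\;d\ge1,\ mI\preceq\nabla^2U\preceq LI,\ \nabla U(0)=0,\ |z|=1\big\}=0 .
\]
The same is true for all R\'enyi divergences of finite order and for the Wasserstein-2 distance. In contrast, dimension-free lower bounds do hold for short times, for quadratic potentials, and for the cost of every shifted Girsanov coupling. The construction rests on the phase transition of a spiked random matrix.
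\end{abstract}

\section{Introduction}
Let $P_t$ be the semigroup of the underdamped Langevin dynamics $Z_t=(X_t,V_t)$,
\begin{equation}\label{eq:uld}
\begin{cases}
\dd X_t=V_t\,\dd t\\
\dd V_t=\{-\gamma V_t-\nabla U(X_t)\}\,\dd t+\sqrt{2\gamma}\,\dd W_t,
\end{cases}\tag{ULD}
\end{equation}
with friction $\gamma>0$ and potential $U:\R^d\to\R$. For $L$-smooth potentials that are $m$-convex outside a ball, and large friction, Habring and Nagler~\cite{HN} prove the reverse transportation inequality
\begin{equation}\label{eq:upper}
\KL(\delta_zP_t|\delta_{z'}P_t)\le Ce^{-\chi t}|z-z'|(\mathcal R\vee|z-z'|)
\end{equation}
for $t$ bounded away from zero, with constants that do not depend on $d$. This tells us how fast the dynamics \emph{must} forget its starting point. We ask how fast it \emph{can}. That is, is there a constant $c(t)>0$, depending on $\gamma,m,L$ but not on the dimension, such that
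\begin{equation}\label{eq:converse}
\KL(\delta_zP_t|\delta_{z'}P_t)\ge c(t)\,|z-z'|^2\ ?
\end{equation}
The proof of \eqref{eq:upper} suggests that there is. It bounds the divergence by the energy of a shift which steers an auxiliary process from $z'$ onto the solution started at $z$. Since the force is Lipschitz, this energy is at least a constant times $e^{-Ct}|z-z'|^2$, however the Brownian motions are coupled. Moreover, \eqref{eq:converse} is true for quadratic potentials, and for all $L$-smooth potentials when $t$ is small (Proposition~\ref{prop:lower}).

Nevertheless \eqref{eq:converse} is false. We construct smooth, strongly convex potentials, with Hessian bounds fixed in advance, under which points that start far apart have almost the same law at a fixed time $T_*$ (Theorem~\ref{thm:main}). The best constant $c(t)$ is thus positive for small $t$ and zero for all $t\ge T_*$.

The obstruction is that a Lipschitz force cannot destroy information quickly. It can only move it to other coordinates, where the noise again erodes it at a bounded rate. Our remedy is to move it to a place that will later be impossible to find. A vector first imprints its own direction on a random matrix, as an outlying eigenvector. The vector is then exchanged with the slice of a large tensor which this eigenvector selects. Finally the outlier decays. Once it has sunk far enough into the bulk of the spectrum, which takes a time independent of the dimension, the slice can no longer be located.

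\section{Related Work and Contributions}
\paragraph{Reverse transportation and Harnack inequalities}
The shifted Girsanov argument goes back to~\cite{ATW}. For \eqref{eq:uld}, short-time inequalities were obtained in~\cite{GW}, and long-time inequalities for convex potentials in~\cite{ACZ}. The bound \eqref{eq:upper} combines that argument with the coupling of~\cite{Schuh}. Lu, Mattingly and Wang~\cite{LMW} obtain a quadratic cost at bounded distances and all R\'enyi orders by an $L^1$--$L^p$ interpolation, which we borrow in our last step. All of these are upper bounds.

\paragraph{Lower bounds on forgetting}
For advection--diffusion on the torus, doubly exponential lower bounds on the $L^2$ norm are known~\cite{Poon,MD}. Rowan~\cite{Rowan} constructs time-dependent Lipschitz fields for which a solution decays like $e^{-ct^2}$. These are the closest results we know on how fast a diffusion can forget, and they concern long times in a fixed dimension. Bre\v sar and Mijatovi\'c~\cite{BM} bound from below the time needed to forget a distant initial law. On the side of methods, Bou-Rabee, Cox and Schieven~\cite{BCS} show that Markovian couplings miss the asymptotic total variation rate of \eqref{eq:uld} for quadratic potentials, extending~\cite{BK}.

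\paragraph{Spiked models}
A rank-one signal added to a Gaussian matrix or tensor cannot be estimated below a critical strength; see~\cite{BBP} for the spectral transition and~\cite{MRZ,PWB} for the information-theoretic one. We use the truncated second moment method of the latter works. That a nonlinear random encoding can hide a signal completely is also the theme of~\cite{BLKMS}. In those models the signal is independent of the noise. Here it is generated by the noise, and a gradient force necessarily acts back on whatever it reads. This feedback is the main technical difficulty.

\paragraph{Contributions}
We disprove \eqref{eq:converse} at every friction, within the class of autonomous, smooth, strongly convex potentials. As far as we know, this is the first example in which diffusions with uniformly Lipschitz drift and constant noise lose a bounded displacement of the initial condition completely, in a fixed time, as the dimension grows. It follows that the shifted Girsanov bound on $\KL$, and the bound on $\Wc_2$ given by the best co-adapted coupling, can be off by an unbounded factor at a fixed time.

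\section{Notation and Assumptions}
\paragraph{Notation}
We write $\mathrm R_q(\mu|\nu)=\frac1{q-1}\log\int(\dd\mu/\dd\nu)^q\,\dd\nu$ for the R\'enyi divergence, $\mathrm R_1=\KL$, and $\Wc_2$ for the Wasserstein-2 distance. Our construction lives on
\[
\mathcal X=\R^n\times\Sym\times(\R^n)^{\otimes7},\qquad x=(r,y,w),
\]
where $\Sym$ denotes the symmetric $n\times n$ matrices. The group $O(n)$ acts on $\mathcal X$ through all indices at once. The Euclidean (Frobenius) norm is $|\cdot|$. For matrices and tensors, $\|\cdot\|$ is the injective norm, that is, the supremum of the pairing with products of unit vectors. We set $\|x\|=|r|+\|y\|+\|w\|\le\sqrt3|x|$. We write $\gap(y)$ for the difference between the two largest eigenvalues of $y$. If it is positive, $a(y)$ is the top unit eigenvector, defined up to sign. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$. Constants $c,C$ never depend on $n$.

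\begin{assumption}\label{ass}
The potential satisfies $U\in C^\infty(\R^d)$ and $mI\preceq\nabla^2U\preceq LI$, where $0<m<L$.
\end{assumption}

We use two standard Gaussian facts.
\begin{itemize}
\item[(G1)] A standard Gaussian element of $\mathcal X$ has expected $\|\cdot\|$-norm at most $C\sqrt n$, by a net argument. For a Brownian motion in $\mathcal X$, Doob's inequality then gives $\E\sup_{t\le s}\|W_t\|\le C\sqrt{sn}$. Both quantities have Gaussian tails around their means, uniformly in $n$.
\item[(G2)] Consider an SDE with $K$-Lipschitz drift and a constant diffusion matrix of operator norm $\varsigma$. By Gr\"onwall's lemma, its solution on $[0,t]$ is a $\varsigma\sqrt t\,e^{Kt}$-Lipschitz function of the noise, from the Cameron--Martin norm to the supremum norm. Hence the Gaussian Poincar\'e, concentration and Talagrand inequalities apply (cf.~\cite{DGW}). For \eqref{eq:uld} and $K=1+\gamma+L$ this gives
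\begin{equation}\label{eq:T2}
\Wc_2^2(\mu,\delta_zP_t)\le4\gamma t\,e^{2Kt}\,\KL(\mu|\delta_zP_t).
\end{equation}
\end{itemize}

\section{Proof of the main result}
\subsection{Set-up}
Replacing $(X_t,V_t)$ by $(cX_{t/c},V_{t/c})$ changes $(\gamma,U)$ into $(\gamma/c,U(\cdot/c))$, so we may assume $L=2$. We first work with a time-dependent potential on $\mathcal X$, and remove the time dependence in Appendix~\ref{app:clock}.

Let $A$ be a large constant and $\sigma=1/(A\sqrt n)$. On a time interval $[-t_0,T]$ we consider
\begin{equation}\label{eq:sde}
\dd\dot x_t=-\{\gamma\dot x_t+\nabla\Psi_t(x_t)\}\,\dd t+\sigma\sqrt{2\gamma}\,\dd W_t,\qquad x_{-t_0}=\dot x_{-t_0}=0,
\end{equation}
with $W=(W^r,W^y,W^w)$. Then $x_t/\sigma$ solves \eqref{eq:uld} for $U_t=\sigma^{-2}\Psi_t(\sigma\,\cdot)$, which has the same Hessian bounds as $\Psi_t$. By (G1), the noise in \eqref{eq:sde} has size $O(1/A)$ in the norm $\|\cdot\|$.

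\paragraph{Proof outline}
There are four stages, separated by times $0<S_1<S<T$.
\begin{enumerate}
\item On $[-t_0,0]$ the vector $r$ is weakly confined and grows to unit length. A change of its initial condition shifts the Gaussian pair $(r_0,\dot r_0)$. It will therefore be enough to show that $(r_0,\dot r_0)$ cannot be estimated from the final state.
\item On $[0,1]$ the vector $r$ creates an outlier in $y$. On $[1,S_1]$ we wait until $r$ is small compared with the outlier.
\item On $[S_1,S]$ we exchange $r$ with the slice $w[\,\cdot\,,a(y)^{\otimes6}]$. Four parameters are tuned so that the new position and velocity of $r$ are asymptotically orthogonal to the old ones.
\item On $[S,T]$ all interactions are off. A second moment argument shows that a bounded waiting time suffices to hide $(r_0,\dot r_0)$.
\end{enumerate}
The constants are chosen in the order $\eta$, $(\tau,\theta_0)$, $(S_1,b)$, $(A,t_0)$, $\delta$, $T$. They depend only on $\gamma$. After that we let $n\to\infty$.

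\subsection{Construction of the potential}\label{sec:construction}
For $b>0$ define two interactions and the sets on which we need them:
\begin{align*}
\phi_1(r,y)&=-\ip{r}{yr},&\Kc_1&=\{|r|\le2,\ \|y\|\le2\},\\
\phi_2(r,y,w)&=\ip{w}{r\otimes a(y)^{\otimes6}},&\Kc_2&=\{|r|\le b,\ \|w\|\le b,\ \gap(y)\ge b\}.
\end{align*}
By Lemma~\ref{lem:ext}, $\phi_j$ agrees to first order on $\Kc_j$ with a globally defined $O(n)$-invariant function $\Phi_j$ whose gradient is $C_0$-Lipschitz. The constant $C_0$ is absolute.

Put $\kappa=\min(1/2,\gamma^2/8)$ and consider, on $[0,1]$,
\begin{equation}\label{eq:write}
\ddot\alpha+\gamma\dot\alpha+\alpha=2\eta\alpha\beta,\qquad\ddot\beta+\gamma\dot\beta+\kappa\beta=\eta\alpha^2,\qquad\alpha_0=1,\quad\dot\alpha_0=\beta_0=\dot\beta_0=0 .
\end{equation}
Fix $\eta>0$ so small that $(1+C_0)\eta\le\kappa/2$ and $|\alpha|,|\beta|\le3/2$ on $[0,1]$.

Lemma~\ref{lem:swap} provides $\tau,\theta_0>0$ and symmetric $2\times2$ matrices $H_\theta(t)$, indexed by $\theta\in\R^{2\times2}$ with $|\theta|\le\theta_0$, with the following properties. First, $H_\theta-I\in C_c^\infty((0,\tau))$ and $\|H_\theta-I\|\le\eta$. Second, for the system $\ddot{\mathbf q}+\gamma\dot{\mathbf q}+H_\theta(t)\mathbf q=0$ in $\R^2$, the block $M(\theta)$ of the propagator that maps $(\mathbf q_1,\dot{\mathbf q}_1)(0)$ to $(\mathbf q_1,\dot{\mathbf q}_1)(\tau)$ satisfies
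\begin{equation}\label{eq:M}
|M(\theta)-\theta|\le\theta_0/2 .
\end{equation}
Thus $M(\theta)=0$ would be a perfect exchange of the two oscillators. With $S=S_1+\tau$ we set
\begin{equation}\label{eq:Psi}
\Psi_t(x)=\tfrac12\big(k_r(t)|r|^2+\kappa|y|^2+k_w(t)|w|^2\big)+\eta\mathbf 1_{[0,1]}(t)\Phi_1(r,y)+u(t)\Phi_2(r,y,w),
\end{equation}
where
\[
\begin{pmatrix}k_r&u\\u&k_w\end{pmatrix}(t)=
\begin{cases}
\operatorname{diag}\big(\tfrac1{2A^2},1\big)&t<0,\\
H_\theta(t-S_1)&S_1\le t\le S,\\
I&\text{otherwise.}
\end{cases}
\]
For large $A$ this gives
\begin{equation}\label{eq:hess}
\tfrac1{2A^2}I\preceq\nabla^2\Psi_t\preceq\tfrac54I .
\end{equation}
A scalar oscillator \eqref{eq:uld} of stiffness $1/(2A^2)$ started at zero has a position variance that increases to $2A^2$. Let $t_0$ be the time at which it equals $A^2$. Then $\sqrt n\,r_0$ is a standard Gaussian vector. All other coordinates of $(x_0,\dot x_0)$ have variance at most $\sigma^2/\kappa$, their largest equilibrium variance.

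It remains to choose $S_1$ and $b$. Continue $\alpha,\beta$ beyond time $1$ with the right-hand sides of \eqref{eq:write} set to zero, and put $\omega=0$ on $[0,S_1]$. On $[S_1,S]$ keep the equation for $\beta$, and let $\mathbf q=(\alpha,\omega)$ solve $\ddot{\mathbf q}+\gamma\dot{\mathbf q}+H_\theta(t-S_1)\mathbf q=0$.

Since $\kappa<\gamma^2/4$, the Green function of the equation for $\beta$ is positive. Hence $\beta_t\ge ce^{-\chi_0t}$ for $t\ge2$, where $\chi_0=\gamma/2-\sqrt{\gamma^2/4-\kappa}$. A free oscillator of stiffness $1$ decays at a strictly larger rate. So we can fix $S_1\ge2$ such that, with $b=\frac12\min_{[S_1,S]}\beta$,
\[
|\alpha_t|,\ |\omega_t|\le b/2\qquad\text{for all $t\in[S_1,S]$ and all $\theta$.}
\]

\subsection{The exchange for $t\le S$}
Put $\xi=r_0/|r_0|$ and
\[
x_t^*=(\alpha_t\xi,\ \beta_t\xi\xi^\top,\ \omega_t\xi^{\otimes7}).
\]
While $\Phi_j$ is switched on, the $\|\cdot\|$-ball of radius $\frac12\min(b,1)$ around $x_t^*$ lies in $\Kc_j$. Moreover $\nabla_y\phi_2(x^*_t)=0$, because derivatives of $a$ are orthogonal to $a$. It follows that $x^*$ solves \eqref{eq:sde} without noise on $[0,S]$. In this subsection constants do not depend on $A$ unless we say so.

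\begin{lemma}\label{lem:good}
There is $C_1$ such that, for all large $A$ and uniformly in $\theta$, the following event holds w.h.p.:
\[
\Gc=\Big\{\sup_{0\le t\le S}\big(\|x_t-x_t^*\|+\|\dot x_t-\dot x_t^*\|\big)\le C_1/A\Big\}.
\]
\end{lemma}
\begin{proof}
We have $|r_0|\to1$ in probability. By (G1), w.h.p.\ both $\|x_0-x_0^*\|+\|\dot x_0\|$ and $\sigma\sup_{0\le t\le S}\|W_t-W_0\|$ are at most $C/A$. On the balls just described, $\nabla\Psi_t$ is $C$-Lipschitz for the norm $\|\cdot\|$, by Lemma~\ref{lem:ext}(i). Gr\"onwall's lemma gives the stated bound up to the exit time from these balls. For large $A$ the bound shows that no exit occurs.
\end{proof}

On $\Gc$ and for $t\in[S_1,S]$, write $a_t=a(y_t)$ with the sign fixed by $\ip{a_t}{r_0}>0$. By \eqref{eq:eig} below, $|a_t-\xi|\le C/A$. Introduce the $n\times2$ matrices
\[
\rho=(r_{S_1},\dot r_{S_1}),\qquad\rho_+=(r_S,\dot r_S).
\]
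Let $\Ec$ be the column space of $\rho$ and $P_\Ec$ the orthogonal projection onto it. Finally, let $w^0$ solve the equation for $w$ with the term $u\Phi_2$ omitted. It is a Gaussian process, and it is independent of the path of $(r,y)$ up to time $S_1$.

\begin{lemma}\label{lem:tune}
If $A$ is large enough, there are parameters $\theta=\theta_n$ and a bounded sequence of deterministic matrices $\Gamma_n\succeq0$ such that
\[
|P_\Ec\rho_+|+|\rho_+^\top\rho_+-\Gamma_n|\to0\qquad\text{in probability.}
\]
\end{lemma}
\begin{proof}
On $[S_1-1,S_1]$ the vector $r$ is a free oscillator. So $\rho$ is the sum of a matrix known at time $S_1-1$ and an independent Gaussian matrix, whose rows are i.i.d.\ with covariance $\sigma^2\Sigma$ for a fixed $\Sigma\succ0$. Projecting out the columns of the first summand gives
\begin{equation}\label{eq:nondeg}
\rho^\top\rho\succeq cA^{-2}I\qquad\text{w.h.p.}
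\end{equation}
Fix a unit vector $v\in\R^2$ and set $e=\rho(\rho^\top\rho)^{-1}v$, so that $\rho^\top e=v$ and $|e|\le CA$. Let $p_t=\ip e{r_t}$, and let $J_t\in(\R^n)^{\otimes6}$ be the contraction of $w_t-w_t^0$ with $e$ in the first index. On $\Gc$ and for $t\in[S_1,S]$,
\begin{align*}
\ddot p+\gamma\dot p+k_rp+u\ip J{a_t^{\otimes6}}&=-u\ip{w_t^0}{e\otimes a_t^{\otimes6}}+\sigma\sqrt{2\gamma}\,\ip e{\dot W^r},\\
\ddot J+\gamma\dot J+k_wJ+u\,p\,a_t^{\otimes6}&=0,
\end{align*}
with $(p,\dot p)=v$ and $J=\dot J=0$ at time $S_1$.

The pair $(e,\xi)$ is independent of $w^0$ and of the increments of $W^r$ after $S_1$, and $\sigma|e|\le C/\sqrt n$. Hence $\ip{w_t^0}{e\otimes\xi^{\otimes6}}$ and $\sigma\ip e{W^r_t-W^r_{S_1}}$ tend to zero in probability, uniformly in $t$. Also, w.h.p.,
\[
|\ip{w_t^0}{e\otimes(a_t^{\otimes6}-\xi^{\otimes6})}|\le6\|w_t^0\|\,|e|\,|a_t-\xi|\le C/A .
\]
If $a_t$ is replaced by $\xi$ and the right-hand sides by zero, the system reduces to the two-oscillator system defining $M(\theta)$. Since $(p_S,\dot p_S)=\rho_+^\top e$, Gr\"onwall's lemma yields
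\begin{equation}\label{eq:Meff}
\big|\rho_+^\top\rho(\rho^\top\rho)^{-1}-M(\theta)\big|\le C/A\qquad\text{w.h.p., uniformly in $\theta$.}
\end{equation}
Fix $A$ so that $C/A\le\theta_0/4$. From now on constants may depend on $A$.

By (G2), $\rho$ and $\rho_+$ are $Cn^{-1/2}$-Lipschitz functions of the noise. They are bounded on $\Gc$, so they have bounded moments. By the Poincar\'e inequality, the entries of $\rho^\top\rho$, $\rho_+^\top\rho$ and $\rho_+^\top\rho_+$ have variance $O(1/n)$. Define the continuous map
\[
\Theta_n(\theta)=\E[\rho_+^\top\rho]\,\big(\E[\rho^\top\rho]\big)^{-1}.
\]
By \eqref{eq:M}, \eqref{eq:nondeg} and \eqref{eq:Meff}, for large $n$ we have $|\Theta_n(\theta)-\theta|\le\theta_0$ whenever $|\theta|\le\theta_0$. Brouwer's theorem, applied to $\theta\mapsto\theta-\Theta_n(\theta)$, gives $\theta_n$ with $\E[\rho_+^\top\rho]=0$. Then $\rho_+^\top\rho\to0$ in probability, and $P_\Ec\rho_+\to0$ by \eqref{eq:nondeg}. Take $\Gamma_n=\E[\rho_+^\top\rho_+]$.
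\end{proof}

\subsection{Loss of information for $t>S$}\label{sec:loss}
Fix $A$ and $\theta=\theta_n$ as above. The aim of this subsection is the following statement.

\begin{proposition}\label{prop:secret}
There is $T<\infty$, independent of $n$, with the following property. If $\hat v_n$ is any unit vector in $\R^n$ computed from $(x_T,\dot x_T)$ and independent randomness, then $\ip{\hat v_n}{r_0}\to0$ and $\ip{\hat v_n}{\dot r_0}\to0$ in probability.
\end{proposition}

\paragraph{A model that is linear in $w$}
Choose $\varphi\in C_c^\infty(\Sym;(\R^n)^{\otimes6})$ that equals $a(y)^{\otimes6}$ near the compact set of values that $y_t$, $t\in[S_1,S]$, can take on $\Gc$. Let $\P^\circ$ be the law of \eqref{eq:sde} with $\Phi_2$ replaced by $\ip w{r\otimes\varphi(y)}$. There is no explosion: on $[S_1,S]$ the pair $(r,w)$ solves linear equations with bounded coefficients, and the interaction force on $y$ is at most a multiple of $|r||w|$.

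The law $\P^\circ$ agrees with the original law on $\Gc$. So Lemmas~\ref{lem:good} and~\ref{lem:tune} hold under $\P^\circ$, and it suffices to prove the proposition under $\P^\circ$. We write $\lambda$ for the path of $(r,y)$ on $[-t_0,S]$.

\paragraph{Three observations}
Let $\delta\in(0,1/2)$ be a small constant. We replace the final state by a more informative triple $\Oc=(\sy,\sr,\sw)$.

\emph{The matrix.} Let $\sigma\sqrt{2\gamma}F_t$ be the force that the two interactions exert on $y$, and put $\tilde W_t=W_t^y+\int_{-t_0}^tF_s\,\dd s$. This is the process that drives the linear equation for $y$, so it is a function of the path of $y$. With an independent Brownian motion $B$, set
\[
\sy=\sqrt\delta\,\tilde W+\sqrt{1-\delta}\,B\qquad\text{on }[-t_0,S].
\]
We have $(y_T,\dot y_T)=\sigma\int_{-t_0}^T\mathbf k(T-t)\otimes\dd\tilde W_t$ for an exponentially decaying $\R^2$-valued kernel $\mathbf k$. The part of this integral after time $S$ is fresh Gaussian noise. Take $T$ so large that
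\[
\delta^{-1}\int_{T-S}^\infty\mathbf k\mathbf k^\top\preceq\int_0^{T-S}\mathbf k\mathbf k^\top .
\]
Then we can reproduce $(y_T,\dot y_T)$, with its correct conditional law given $\lambda$, by adding independent Gaussian noise to $\sigma\delta^{-1/2}\int_{-t_0}^S\mathbf k(T-t)\otimes\dd\sy_t$.

\emph{The vector.} Normalize $(r_T,\dot r_T)$ linearly so that it takes the form
\[
\sr=\sqrt n\,\rho_+\Xi+\mathsf g .
\]
Here $\Xi$ is a fixed $2\times2$ matrix, and $\mathsf g$ is a standard Gaussian $n\times2$ matrix independent of the path up to time $S$.

\emph{The tensor.} Let $\sw^0\in\R^2\otimes(\R^n)^{\otimes7}$ be $(w_T^0,\dot w_T^0)$, normalized linearly to be standard Gaussian. Let $\sw$ be the same linear function of $(w_T,\dot w_T)$. Then
\begin{equation}\label{eq:w}
\sw=\sw^0+\sigma^{-1}\int_{S_1}^Su(t)\,g_1(t)\otimes r_t\otimes\varphi(y_t)\,\dd t
\end{equation}
for a deterministic $g_1(t)\in\R^2$. Put $\zeta_t=w_t^0/\sigma$, and let $g_0(t)\in\R^2$ be the covariance between an entry of $\sw^0$ and the same entry of $\zeta_t$. Increasing $T$, we ensure that
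\begin{equation}\label{eq:small}
|g_0|,\ |\dot g_0|,\ |g_1|\le\sqrt\delta\qquad\text{on }[S_1,S],\text{ for all }\theta .
\end{equation}

Given $\lambda$, the three observations are independent. Any estimator as in Proposition~\ref{prop:secret} can therefore be realized as a function of $\Oc$ and independent randomness. The next three lemmas bound the contribution of each observation to a second moment. In them $c$ and $C$ do not depend on $\delta$ or $T$. For two paths we put
\[
Q_a=\int_{S_1}^S\!\int_{S_1}^S\ip{a_s}{a'_t}^2\,\dd s\,\dd t,\qquad Q=Q_a+\ip{r_0}{r_0'}^2+\ip{\dot r_0}{\dot r_0'}^2 .
\]

\begin{lemma}[The tensor]\label{lem:tensor}
Let $\ell_\lambda$ be the conditional density of $\sw$ given $\lambda$, relative to the standard Gaussian measure $\mathbb G$. If $\delta$ is small, there is a set of paths $\lambda$, of probability tending to one, such that for any two paths $\lambda,\lambda'$ in it
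\[
\int\ell_\lambda\ell_{\lambda'}\,\dd\mathbb G\le\exp(C\delta nQ_a).
\]
\end{lemma}
\begin{proof}
Let $\Lambda_t:\R^n\times\Sym\to(\R^n)^{\otimes7}$ be $u(t)/\sqrt{2\gamma}$ times the derivative of $(r,y)\mapsto r\otimes\varphi(y)$ at $(r_t,y_t)$. It is $C^1$ in $t$, vanishes near $S_1$ and $S$, and is determined by $\lambda$. The force of $w^0$ on $(r,y)$ is $-\sigma\sqrt{2\gamma}\,\Lambda_t^*\zeta_t$, while $w-w^0$ is a function of the past of $\lambda$. Write $W^{r,y}=(W^r,W^y)$. Then the process $\hat W$ defined by
\[
\dd\hat W_t=\dd W_t^{r,y}-\Lambda_t^*\zeta_t\,\dd t
\]
is a function of $\lambda$. We apply Girsanov's theorem for each fixed path $\zeta$, and then Bayes' formula, as for conditionally Gaussian processes~\cite{LS}. The conditional law of $(\sw^0,\zeta)$ given $\lambda$ is its prior law tilted by
\[
\exp\Big(-\int_{S_1}^S\ip{\Lambda_t^*\zeta_t}{\dd\hat W_t}-\frac12\int_{S_1}^S|\Lambda_t^*\zeta_t|^2\,\dd t\Big).
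\]
The first integral can be defined pathwise by parts, since $\Lambda_t^*\zeta_t$ is $C^1$. The tilt is the exponential of a concave quadratic function of $\zeta$. Hence, given $\lambda$, we have $\sw\sim N(\mu,I-\Pi)$ for some $\mu$ and $\Pi$.

For a nonnegative operator $\mathsf K$ one has $I-\mathsf K\preceq(I+\mathsf K)^{-1}\preceq I$. Applied to the quadratic part of the tilt, this gives
\begin{equation}\label{eq:Pi}
0\preceq\Pi\preceq\int_{S_1}^Sg_0(t)g_0(t)^\top\otimes\Lambda_t\Lambda_t^*\,\dd t .
\end{equation}
Put $\bar W_t=\E[W_t^{r,y}-W_{S_1}^{r,y}\,|\,\lambda]$. Gaussian integration by parts and the identity $\dd\hat W+\Lambda^*\zeta\,\dd t=\dd W^{r,y}$ give
\begin{equation}\label{eq:mean}
\E[\sw^0|\lambda]=-\E\Big[\int_{S_1}^Sg_0(t)\otimes\Lambda_t\,\dd W_t^{r,y}\,\Big|\,\lambda\Big]=\int_{S_1}^S\frac{\dd}{\dd t}\big(g_0(t)\otimes\Lambda_t\big)\,\bar W_t\,\dd t .
\end{equation}
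We keep those $\lambda$ for which $(r,y)$ satisfies the bounds defining $\Gc$ and $\sup_t\|\bar W_t\|\le C\sqrt n$. They have probability tending to one, because $\E(\sup_t\|W_t^{r,y}-W_{S_1}^{r,y}\|-C\sqrt n)_+\to0$ by (G1).

For such $\lambda$ we have $\varphi=a^{\otimes6}$ near $y_t$. By \eqref{eq:w}, \eqref{eq:small}, \eqref{eq:mean} and \eqref{eq:eig}, the mean $\mu$ is the time integral of a bounded number of elementary tensors. Each has norm at most $C\sqrt{\delta n}$. At most two derivatives fall on $a^{\otimes6}$, so at least four of its last six factors equal $a_t$. When we pair two such tensors, belonging to $\lambda$ and $\lambda'$, at least two positions contribute the factor $\ip{a_s}{a'_t}$. Therefore
\[
|\ip\mu{\mu'}|\le C\delta nQ_a .
\]
In the same way $\|\Lambda_t\|\le C$ and $\|\Lambda_s^*\Lambda'_t\|\le C|\ip{a_s}{a'_t}|$ in operator norm. The rank of $\Lambda_t$ is at most $2n$, since $\Lambda_t(h,k)$ depends only on $h$ and $Da[k]$. So \eqref{eq:Pi} gives $\|\Pi\|\le C\delta\le1/2$ and
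\[
\tr(\Pi\Pi')\le\delta^2\iint|\Lambda_s^*\Lambda'_t|^2\,\dd s\,\dd t\le C\delta^2nQ_a .
\]
Lemma~\ref{lem:gauss} concludes the proof.
\end{proof}

The vector $\sr$ is where the tuning is used. Let $\lambda^-$ consist of the path of $r$ up to $S_1$, the path of $y$ up to $S$, and the matrices $P_\Ec\rho_+$ and $\rho_+^\top\rho_+$. By Lemma~\ref{lem:tune} there is $\epsilon_n\to0$ such that, w.h.p.,
\begin{equation}\label{eq:tuned}
|P_\Ec\rho_+|+|\rho_+^\top\rho_+-\Gamma_n|\le\epsilon_n .
\end{equation}
Fix also $C_2=C_2(T)$ such that $|\sr|\le C_2\sqrt n$ w.h.p.

\begin{lemma}[The vector]\label{lem:vector}
There is a probability density $\bar p>0$ with the following property. Uniformly over $\lambda^-$ satisfying \eqref{eq:tuned}, the conditional density of $\sr$ given $\lambda^-$ is at most $e^{o(n)}\bar p$ on $\{|\sr|\le C_2\sqrt n\}$.
\end{lemma}
\begin{proof}
Condition on $(r,y)$ up to time $S_1$. Let $O\in O(n)$ fix $\Ec$ pointwise, and let it act on $r$ and on the first index of $w$ only. This action preserves the conditional law of the state at time $S_1$. It commutes with the dynamics on $[S_1,S]$ and leaves $y$ unchanged. Consequently, given $\lambda^-$,
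\[
\rho_+=P_\Ec\rho_++\mathsf F\,(\rho_+^\top P_{\Ec^\perp}\rho_+)^{1/2}
\]
in law, where $\mathsf F$ is a uniform orthonormal $2$-frame in $\Ec^\perp$. By \eqref{eq:tuned}, the right-hand side is within $o(1)$ of $\mathsf F\Gamma_n^{1/2}$.

Let $\bar p$ be the density of $\mathsf g'\Gamma_n^{1/2}\Xi+\mathsf g$, where $\mathsf g'$ is an independent copy of $\mathsf g$. The polar decomposition gives $P_{\Ec^\perp}\mathsf g'=\mathsf F\mathsf N$, where $\mathsf F$ is again uniform and is independent of $(\mathsf N,P_\Ec\mathsf g')$. We use the same $\mathsf F$ in both representations. The event $|\mathsf N-\sqrt nI|+|P_\Ec\mathsf g'|\le n^{1/4}$ is independent of $\mathsf F$, and has probability at least $1/2$ for large $n$. On it, $|\mathsf g'\Gamma_n^{1/2}-\sqrt n\rho_+|=o(\sqrt n)$. At points of norm $O(\sqrt n)$, a shift of size $o(\sqrt n)$ changes the density of $\mathsf g$ by a factor $e^{o(n)}$. Averaging over $\mathsf F$ proves the claim.
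\end{proof}

The process $\sy$ is a Brownian motion plus an adapted drift of finite energy, so its law is absolutely continuous with respect to the Wiener measure $\mathbb W$. Write the joint law of the path $x$ on $[-t_0,S]$ and of $\sy$ as $\nu_\sy(\dd x)\,\mathbb W(\dd\sy)$. Define a measure on pairs of paths by
\[
\mathbb N=\int\nu_\sy\otimes\nu_\sy\,\mathbb W(\dd\sy).
\]

\begin{lemma}[The matrix]\label{lem:matrix}
There is $c_*>0$ such that, for all small $\delta$,
\[
\int_{\Gc\times\Gc}e^{c_*nQ}\,\dd\mathbb N\le2 .
\]
\end{lemma}
\begin{proof}
The two models agree on $\Gc$, so we may compute in the original one, where all forces are Lipschitz. Let $\mathbb Q$ be the law obtained by deleting $F$ from the equation for $y$. Under $\mathbb Q$ both $\tilde W$ and $\sy$ are Brownian motions, and
\[
\nu_\sy=\mathcal D\cdot\mathbb Q(\,\cdot\,|\sy),\qquad\mathcal D=\exp\Big(\int\ip{F}{\dd\tilde W}-\frac12\int|F|^2\,\dd t\Big).
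\]
Take two copies that are independent given $\sy$ under $\mathbb Q$. Then $\tilde W$ and $\tilde W'$ are Brownian motions with correlation $\delta$, and all other noises are independent. The product $\mathcal D\mathcal D'$ equals $\exp(\delta\int\ip F{F'}\dd t)$ times the stochastic exponential of $\int\ip F{\dd\tilde W}+\int\ip{F'}{\dd\tilde W'}$. By Girsanov's theorem,
\begin{equation}\label{eq:N}
\mathbb N=\exp\Big(\delta\int_0^S\ip{F_t}{F'_t}\,\dd t\Big)\cdot\tilde\P .
\end{equation}
Under the probability measure $\tilde\P$, the pair $(x,x')$ solves two copies of \eqref{eq:sde} with $\delta$-correlated $y$-noises, in which $F$ and $F'$ are replaced by $F+\delta F'$ and $F'+\delta F$. This system has a $C$-Lipschitz drift and a noise of size $O(n^{-1/2})$.

Let $\iota(r,y,w)=(-r,y,-w)$ be the action of $-I\in O(n)$. It leaves $\Psi_t$ and $F$ unchanged. Hence $\tilde\P$ is invariant under $(x,x')\mapsto(\iota x,x')$.

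Next we compute $\ip F{F'}$ on $\Gc\times\Gc$. For $t\in[0,1]$, $F_t$ is a constant multiple of $\sqrt n\,r_tr_t^\top$. For $t\in[S_1,S]$, the formula for $Da$ in Appendix~\ref{app:helper} shows that
\[
F_t=\sqrt n\,(a_tf_t^\top+f_ta_t^\top),\qquad f_t=F_ta_t/\sqrt n .
\]
Thus $\ip{F_t}{F'_t}\le Cn\ip{r_t}{r'_t}^2$ in the first case, and in the second
\[
\ip{F_t}{F'_t}\le n\big(\ip{a_t}{a'_t}^2+\ip{f_t}{f'_t}^2+\ip{a_t}{f'_t}^2+\ip{f_t}{a'_t}^2\big).
\]
On $\Gc$, each of the vectors $r_0,\dot r_0,r_t,a_t,f_t$ is a bounded, $C$-Lipschitz function of $(r_0,\dot r_0,x_t)$ that changes sign under $\iota$. Indeed, $a_t=\pi r_0/|\pi r_0|$ with $\pi=a(y_t)a(y_t)^\top$ and $|\pi r_0|\ge1/2$. The projector $\pi$ is bounded and Lipschitz on $\{\gap\ge b\}$, and $F_t/\sqrt n$ is bounded and Lipschitz on $\Kc_2$. We extend each of these functions by Kirszbraun's theorem, project onto a ball, and take the odd part. This makes them globally bounded, Lipschitz and odd.

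For any two of the extended functions $v,v'$, the variable $\ip{v(x)}{v'(x')}$ is centered under $\tilde\P$, by the symmetry. By (G2) it is $Cn^{-1/2}$-Lipschitz in the noise. Hence $\tilde\E\exp(cn\ip v{v'}^2)\le2$. Let $\hat Q$ be the sum of $Q$ and the time integrals of the five squares displayed above, all formed with the extended functions. By Jensen's inequality, $\tilde\E e^{2c_*n\hat Q}\le2$ for some $c_*>0$. On $\Gc\times\Gc$ we have $Q\le\hat Q$, and the exponent in \eqref{eq:N} is at most $C\delta n\hat Q$. The claim follows once $C\delta\le c_*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:secret}]
Fix $\delta$ so small that Lemmas~\ref{lem:tensor} and~\ref{lem:matrix} apply and $C\delta\le c_*/2$, with $C$ from Lemma~\ref{lem:tensor}. This determines $T$. Let $\lambda'$ be a conditionally independent copy of $\lambda$ given $\Oc$. We claim that for each $\epsilon>0$ the event
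\[
\mathcal B=\{\ip{r_0}{r_0'}^2+\ip{\dot r_0}{\dot r_0'}^2\ge\epsilon\}
\]
has probability tending to zero.

Let $p_\lambda$ be the density of $\sr$ given $\lambda$, and put $\mathbb M=\mathbb W\otimes\bar p\otimes\mathbb G$. The law of $(\lambda,\Oc)$ is $\nu_\Oc(\dd\lambda)\,\mathbb M(\dd\Oc)$, where
\[
\nu_\Oc(\dd\lambda)=\frac{p_\lambda(\sr)}{\bar p(\sr)}\,\ell_\lambda(\sw)\,\nu_\sy(\dd\lambda).
\]
The total mass $\mathcal Z$ of $\nu_\Oc$ is the density of $\Oc$ relative to $\mathbb M$, so $\P^\circ(\mathcal Z\le1/n)\le1/n$. The law of $(\lambda,\lambda',\Oc)$ is $\mathcal Z^{-1}\,\nu_\Oc\otimes\nu_\Oc\,\dd\mathbb M$.

Let $\Hc$ be the set of $\lambda^-$ that satisfy \eqref{eq:tuned} and $\P^\circ(\Gc|\lambda^-)\ge1/2$. Its probability tends to one. We discard the events $\mathcal Z\le1/n$ and $|\sr|>C_2\sqrt n$, and the event that one of the two paths falls outside $\Hc$ or outside the set of Lemma~\ref{lem:tensor}. Integrating over $\sw$, $\sr$ and $\sy$, we obtain
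\[
\P^\circ(\mathcal B)\le o(1)+n\int_{\mathcal B\cap(\Hc\times\Hc)}e^{c_*nQ_a/2}\Big(\int_{|\sr|\le C_2\sqrt n}\frac{p_\lambda\,p_{\lambda'}}{\bar p}\,\dd\sr\Big)\dd\mathbb N .
\]
The domain of integration and $Q_a$ depend only on $(\lambda^-,\lambda'^-)$. Since $\sy$ sees only the path of $y$, the two paths are independent under $\mathbb N$ given $(\lambda^-,\lambda'^-)$, and have their conditional laws under $\P^\circ$. We may therefore replace $p_\lambda$ and $p_{\lambda'}$ by the conditional densities given $\lambda^-$ and $\lambda'^-$. By Lemma~\ref{lem:vector}, the bracket is then at most $e^{o(n)}$.

For the same reason, the bound $\mathbf 1_\Hc\le2\,\P^\circ(\Gc|\lambda^-)$ lets us replace $\Hc\times\Hc$ by $\Gc\times\Gc$, at the cost of a factor $4$. On $\mathcal B$ we have $Q\ge\epsilon$. So Lemma~\ref{lem:matrix} gives
\[
\P^\circ(\mathcal B)\le o(1)+e^{o(n)}e^{-c_*n\epsilon/2}\int_{\Gc\times\Gc}e^{c_*nQ}\,\dd\mathbb N\longrightarrow0 .
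\]
Finally, let $h=r_0\mathbf 1_{|r_0|\le2}$ or $h=\dot r_0\mathbf 1_{|\dot r_0|\le2}$; the indicators equal one w.h.p. Then
\[
\E\ip{\hat v_n}h^2\le\E\big|\E[hh^\top|\Oc]\big|\le\big(\E\ip h{h'}^2\big)^{1/2}\longrightarrow0 .\qedhere
\]
\end{proof}

\subsection{Putting everything together}
\begin{theorem}\label{thm:main}
For all $\gamma,L>0$ there exist $m\in(0,L)$ and $T_*<\infty$, depending only on $\gamma$ and $L$, with the following property. For all $\epsilon,\Delta>0$, $q\ge1$ and $k\in\mathbb N$ there are a dimension $d$, a potential $U$ that satisfies Assumption~\ref{ass} and is minimal at $0$, and a subspace $E\subset\R^d$ of dimension at least $k$, such that
\[
\mathrm R_q(\delta_zP_{T_*}|\delta_{z'}P_{T_*})\le\epsilon\qquad\text{and}\qquad\Wc_2(\delta_zP_{T_*},\delta_{z'}P_{T_*})\le\epsilon
\]
for all $z,z'\in E\times E$ with $|z|,|z'|\le\Delta$. In particular, \eqref{eq:converse} fails for every $t\ge T_*$.
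\end{theorem}
\begin{proof}
Recall that $L=2$. Set $m=1/(4A^2)$ and $T_*=t_0+T$, and let $E=\R^n$ be the space of the variable $r$.

\emph{Step 1: the time-dependent potential.} Let $\mu_z$ be the law at time $T$ of \eqref{eq:uld} with potential $U_t$, started from $z\in E\times E$ at time $-t_0$. Let $G$ be the standard Gaussian $n\times2$ matrix obtained by whitening $(r_0,\dot r_0)$. It equals $\sqrt n\,(r_0,\dot r_0)$ times a fixed $2\times2$ matrix.

The dynamics is linear and decoupled before time $0$. So starting from $z$ instead of $0$ multiplies the law of the state at time $0$ by $\exp(\ip hG-|h|^2/2)$, where $h\in\R^{n\times2}$ and $|h|\le C|z|$. Let $G'$ be a conditionally independent copy of $G$ given $(x_T,\dot x_T)$. Then
\begin{equation}\label{eq:chi}
\int\Big(\frac{\dd\mu_z}{\dd\mu_0}\Big)^2\dd\mu_0=\E\exp\big(\ip h{G+G'}-|h|^2\big).
\end{equation}
The normalized columns of $G'$ are estimators as in Proposition~\ref{prop:secret}. Hence $G^\top G'/n\to0$, and the Gram matrix of the $n\times4$ matrix $(G,G')/\sqrt n$ tends to the identity in probability.

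The law of $(G,G')$ is $O(n)$-invariant. We may therefore assume that $h$ is supported on the first two rows, and these rows of $(G,G')$ converge in law to independent standard Gaussians. The integrand in \eqref{eq:chi} is bounded in $L^2$, by the Cauchy--Schwarz inequality. Thus \eqref{eq:chi} tends to $1$, uniformly for $|z|\le\Delta$. In particular, the laws $\mu_z$ with $|z|\le\Delta$ are arbitrarily close in total variation once $n$ is large.

\emph{Step 2: an autonomous potential.} Fix such an $n\ge k$. By \eqref{eq:Psi} and \eqref{eq:hess}, Lemma~\ref{lem:clock} applies to $U_t$. It gives a potential $U$ satisfying Assumption~\ref{ass}, with $\nabla U(0)=0$, for which the laws $\delta_zP_{T_*}$ with $z\in E\times E$ and $|z|\le\Delta$ are arbitrarily close in total variation.

\emph{Step 3: stronger distances.} Let $X$ start from $z$. Let $\mathsf p(t)$ be the cubic path with $(\mathsf p,\dot{\mathsf p})(0)=z'-z$ and $(\mathsf p,\dot{\mathsf p})(T_*)=0$. Then $X+\mathsf p$ starts from $z'$, ends in the same state as $X$, and solves \eqref{eq:uld} with an additional force bounded by $C|z-z'|$.

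By Girsanov's theorem, the density $f=\dd(\delta_zP_{T_*})/\dd(\delta_{z'}P_{T_*})$ is bounded in every $L^p(\delta_{z'}P_{T_*})$, $p<\infty$, by a constant depending only on $p,\gamma,\Delta$. As in~\cite{LMW}, we interpolate between $L^1$, where $f-1$ is small, and $L^{2q}$. This makes $\|f-1\|_{L^q}$, and hence $\mathrm R_q$, as small as we like for $q>1$. The case $q=1$ follows by monotonicity in $q$, and the bound on $\Wc_2$ follows from \eqref{eq:T2}. The last assertion holds because $\KL(\delta_zP_t|\delta_{z'}P_t)$ is non-increasing in $t$.
\end{proof}

\begin{remark}
The theorem covers every friction. In particular it covers $\gamma\ge\sqrt{32L}$, where the dimension-free upper bound with exponential decay holds for the whole class of Assumption~\ref{ass} by~\cite{ACZ}. The time $T_*$ depends neither on the accuracy $\epsilon$ nor on the initial distance $\Delta$.
\end{remark}

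\subsection{Harnack inequalities and lower bounds}
By H\"older's inequality and the Donsker--Varadhan formula, Theorem~\ref{thm:main} gives Harnack inequalities with arbitrarily small cost. For $z,z'$ as in the theorem, $q>1$, $p=q/(q-1)$ and bounded measurable $f>0$,
\[
P_{T_*}f(z)^p\le e^\epsilon\,P_{T_*}(f^p)(z'),\qquad P_{T_*}\log f(z)\le\log P_{T_*}f(z')+\epsilon .
\]
We close with the elementary lower bounds announced in the introduction. Part (c) shows that no shifted Girsanov coupling can detect these inequalities.

\begin{proposition}\label{prop:lower}
Let $-LI\preceq\nabla^2U\preceq LI$ and $K=1+\gamma+L$.
\begin{enumerate}
\item[(a)] If $0<t\le K^{-1}\log\frac32$, then \eqref{eq:converse} holds with $c(t)=1/(36\gamma t)$.
\item[(b)] If $U$ is quadratic, then \eqref{eq:converse} holds for all $t>0$ with $c(t)=e^{-4Kt}/(4\gamma t)$.
\item[(c)] Let $Z$ solve \eqref{eq:uld} from $z$. Let $Z^{\rm aux}$ solve it from $z'$ with an additional adapted force $h_s$. Suppose that the two driving noises are Brownian motions in a common filtration, coupled in any way. Then
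\[
\E|Z_t-Z_t^{\rm aux}|^2+\E\int_0^t|h_s|^2\,\dd s\ge e^{-(2K+1)t}|z-z'|^2 .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
The drift of \eqref{eq:uld} is $K$-Lipschitz. Under synchronous coupling, the difference $D_t$ of two solutions satisfies $|D_t-D_0|\le(e^{Kt}-1)|D_0|$. So $|\E D_t|\ge|D_0|/2$ in case (a). In case (b), $D_t$ is deterministic and $|D_t|\ge e^{-Kt}|D_0|$. Since $\Wc_2\ge|\E D_t|$, both claims follow from \eqref{eq:T2}.

For (c) we may assume $\E\int_0^t|h_s|^2\dd s<\infty$. Put $D=Z-Z^{\rm aux}$. The It\^o correction in $\dd|D|^2$ is nonnegative, so
\[
\frac{\dd}{\dd s}\E|D_s|^2\ge-(2K+1)\E|D_s|^2-\E|h_s|^2 .
\]
Integrating gives the claim.
\end{proof}

If $Z_t^{\rm aux}=Z_t$, then (c) bounds from below the Girsanov cost $\frac1{4\gamma}\E\int_0^t|h_s|^2\dd s$, which is the upper bound on $\KL$ used in~\cite{ACZ,HN}. If $h=0$, it bounds from below the cost of every co-adapted coupling. At $t=T_*$ both lower bounds are independent of the dimension, while $\KL$ and $\Wc_2$ can be arbitrarily small.

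\section{Conclusion, limitations and future work}
Dimension-free reverse transportation inequalities for \eqref{eq:uld} have a converse only up to a finite time. Beyond it, a strongly convex potential in high dimension can erase a displacement of the initial condition almost completely, although every co-adapted coupling keeps the two solutions apart in mean square.

\paragraph{Limitations and future work}
The constants $m$ and $T_*$ are not explicit, and $m$ depends on the friction. We therefore do not know whether the phenomenon occurs when $L/m$ is close to one, or under the condition $\gamma^2>2(L+m)^2/m$ of~\cite{HN} with $m$ and the radius of non-convexity fixed. We give no rate in $d$. The erased subspace $E$ has unbounded dimension but is a vanishing fraction of $\R^d$, and it would be interesting to decide whether all directions can be erased at once. Finally, Lemma~\ref{lem:tensor} uses that positions are $C^1$ in time, so the overdamped dynamics would need a separate argument.

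\appendix
\section{Removing the time dependence}\label{app:clock}
The squared radius of many independent oscillators is an almost deterministic clock.

\begin{lemma}\label{lem:clock}
Let $U_t=\sum_{j=1}^Jc_j(t)\psi_j$ for $t\in[0,T_*]$, where the $\psi_j:\R^{d_0}\to\R$ have Lipschitz gradients and $c=(c_j)$ is piecewise continuous and constant near $0$. Suppose that $U_0$ is a quadratic form and that $2mI\preceq\nabla^2U_t\preceq\frac54I$, with $0<2m\le1$. Let $\mu_z$ be the law at time $T_*$ of \eqref{eq:uld} with potential $U_t$, started from $z$.

Then for all $\epsilon,\Delta>0$ there are $N$, a probability measure $\pi$ on $\R^{2N}$, and $U\in C^\infty(\R^{d_0+N})$ with $mI\preceq\nabla^2U\preceq2I$ and $\nabla U(0)=0$, such that $\delta_{(z,0)}P_{T_*}$ is within total variation distance $\epsilon$ of $\mu_z\otimes\pi$ whenever $|z|\le\Delta$.
\end{lemma}
\begin{proof}
Let $Y_t\in\R^N$ solve \eqref{eq:uld} with potential $|Y|^2/2$, started from zero, and let $\pi$ be the law of $(Y_{T_*},\dot Y_{T_*})$. The variance $\varsigma(t)$ of one coordinate of $Y_t$ is continuous and strictly increasing, and $|Y_t|^2/N\to\varsigma(t)$ as $N\to\infty$. We make three approximations.
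\begin{itemize}
\item Let $\tilde\psi_j$ be the mollification of $\psi_j$ with a fixed even kernel of small support. This preserves the Hessian bounds and changes the gradients uniformly little. It changes $U_0$ only by a constant.
\item Let $\tilde c$ be a mollification of $c\circ\varsigma^{-1}$, extended by constants to $\R$. Its values lie in the closed convex hull of those of $c$. We can arrange that $\tilde c(0)=c(0)$ and that $\int_0^{T_*}|\tilde c(\varsigma(t))-c(t)|^2\dd t$ is small.
\item Let $\chi(X)=\chi_1(\log|X|/l)$, where $\chi_1$ is a smooth cutoff equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Then $|\nabla\chi|\le C/(l|X|)$ and $\|\nabla^2\chi\|\le C/(l|X|^2)$.
\end{itemize}
Define
\[
U(X,Y)=\tfrac12|X|^2+\tfrac12|Y|^2+\chi(X)\Big(\sum_j\tilde c_j(|Y|^2/N)\,\tilde\psi_j(X)-\tfrac12|X|^2\Big).
\]
Then $\nabla U(0)=0$. The bracket grows at most quadratically in $X$ and its gradient at most linearly. So the $X$-block of $\nabla^2U$ is within $O(1/l)$ of a convex combination of $I$ and a matrix with spectrum in $[2m,5/4]$. For fixed $l$ and $\tilde c$, the functions $\chi\tilde\psi_j$ are smooth with compact support, and the first two derivatives of $Y\mapsto\tilde c_j(|Y|^2/N)$ are $O(N^{-1/2})$. So the other blocks differ from $0$ and $I$ by $O(N^{-1/2})$. The Hessian bounds follow for large $l$ and $N$.

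Now run the time-dependent dynamics $X_t$ from $z$, independently of $Y_t$. By Girsanov's theorem, the relative entropy of this pair with respect to the autonomous dynamics is
\[
\frac1{4\gamma}\int_0^{T_*}\E\big|\nabla U(X_t,Y_t)-(\nabla U_t(X_t),Y_t)\big|^2\,\dd t .
\]
All forces grow at most linearly, and $X_t$ has bounded fourth moments uniformly for $|z|\le\Delta$. The expression is therefore as small as we like if we choose, in this order, the mollification of the $\psi_j$, then $l$, then $\tilde c$, and then $N$. Pinsker's inequality concludes the proof.
\end{proof}

\section{Helper Results}\label{app:helper}
If $\gap(y)>0$, the top eigenvector is locally smooth. With $s_1$ the top eigenvalue,
\[
Da[h]=(s_1I-y)^{-1}(I-aa^\top)ha,
\]
where the inverse is taken on $a^\perp$. Differentiating once more gives, with an absolute constant,
\begin{equation}\label{eq:eig}
|Da[h]|\le\frac{\|h\|}{\gap(y)},\qquad|D^2a[h,h']|\le\frac{C\|h\|\|h'\|}{\gap(y)^2}.
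\end{equation}

\begin{lemma}\label{lem:ext}
There is an absolute constant $C_0$ such that the following hold for all $n\ge2$, $b>0$ and $j=1,2$.
\begin{enumerate}
\item[(i)] On $\Kc_j$ we have $|D^2\phi_j[h,h']|\le C_0\|h\|\|h'\|$.
\item[(ii)] There is an $O(n)$-invariant function $\Phi_j$ of the same variables as $\phi_j$, with $C_0$-Lipschitz gradient, such that $\Phi_j=\phi_j$ and $\nabla\Phi_j=\nabla\phi_j$ on $\Kc_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is immediate for $\phi_1$. For $\phi_2$, \eqref{eq:eig} gives
\[
|\phi_2|\le b^2,\qquad|D\phi_2[h]|\le Cb\|h\|,\qquad|D^2\phi_2[h,h']|\le C\|h\|\|h'\|
\]
on the larger set $\{|r|\le b,\ \|w\|\le b,\ \gap(y)\ge b/2\}$.

For (ii) we first check that, for $x,x'\in\Kc_j$ and an absolute constant $M_0$,
\begin{equation}\label{eq:whitney}
|\phi_j(x')-\phi_j(x)-\ip{\nabla\phi_j(x)}{x'-x}|\le M_0|x-x'|^2,\qquad|\nabla\phi_j(x)-\nabla\phi_j(x')|\le M_0|x-x'| .
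\end{equation}
For $j=1$ this is Taylor's formula on a convex set. For $j=2$ and $|x-x'|\le b/4$, the segment between the two points lies in the larger set by Weyl's inequality, so Taylor's formula applies again. For $|x-x'|>b/4$, use the bounds on $\phi_2$ and $D\phi_2$.

We now use the theorem of Wells~\cite{Wells}, in the form of \cite[Theorem~3.4]{ALM}. Suppose that a function $f$ and a vector field $g$ on a subset of a Hilbert space satisfy, for all $x,x'$ in that subset,
\[
f(x')\le f(x)+\tfrac12\ip{g(x)+g(x')}{x'-x}+\tfrac M4|x-x'|^2-\tfrac1{4M}|g(x)-g(x')|^2 .
\]
Then $f$ has a $C^1$ extension to the whole space whose gradient is $M$-Lipschitz and equals $g$ on the subset. The bounds \eqref{eq:whitney} imply this condition with $M=5M_0$. Since $\Kc_j$ and $\phi_j$ are invariant, we may average the extension over $O(n)$.
\end{proof}

\begin{lemma}\label{lem:swap}
For all $\gamma,\eta>0$ there are $\tau,\theta_0>0$ and symmetric $2\times2$ matrices $H_\theta(t)$, $|\theta|\le\theta_0$, jointly smooth in $(\theta,t)$, such that $H_\theta-I\in C_c^\infty((0,\tau))$, $\|H_\theta-I\|\le\eta$, and \eqref{eq:M} holds.
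\end{lemma}
\begin{proof}
Choose distinct numbers $k_1,k_2$ within $\eta/4$ of $1$, both different from $\gamma^2/4$. On $[0,1]$ consider
\[
H(t)=\begin{pmatrix}k_1&u(t)\\u(t)&k_2\end{pmatrix},\qquad\mathsf A_j=\begin{pmatrix}0&1\\-k_j&-\gamma\end{pmatrix},
\]
with $u$ continuous. Let $M_{11}$ and $M_{21}$ be the blocks of the propagator that send the initial state of the first oscillator to the final states of the first and the second. At $u=0$ we have $M_{11}=e^{\mathsf A_1}$ and $M_{21}=0$, and the derivative of $M_{21}$ is
\[
u\longmapsto-e^{\mathsf A_2}\int_0^1u(t)\,e^{-t\mathsf A_2}e_2e_1^\top e^{t\mathsf A_1}\,\dd t .
\]
Put $\omega_j=\sqrt{\gamma^2/4-k_j}\in\mathbb C\setminus\{0\}$. The vector $e_2$ is not an eigenvector of $\mathsf A_2$, and $e_1^\top$ is not a left eigenvector of $\mathsf A_1$. So in the eigenbases, the four entries of $e^{-t\mathsf A_2}e_2e_1^\top e^{t\mathsf A_1}$ are nonzero multiples of $e^{(\pm\omega_1\pm\omega_2)t}$. These exponents are distinct, so the derivative is onto $\R^{2\times2}$.

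Consequently $u\mapsto M_{21}M_{11}^{-1}$ is a submersion near $u=0$. For a large integer $\tau$ we can therefore find $u$, with $|u|\le\eta/4$, at which it is still a submersion and
\[
M_{21}M_{11}^{-1}=\tan\big(\tfrac\pi{2\tau}\big)I .
\]
For a unit vector $e\in\R^2$ let $\mathcal P(e)$ be the plane $\{\mathbf q,\dot{\mathbf q}\in\R e\}$ in phase space. Let $\mathsf R$ be the rotation by $\pi/(2\tau)$. The last identity says that the propagator maps $\mathcal P(e_1)$ onto $\mathcal P(\mathsf Re_1)$. Concatenating the controls $\mathsf R^jH\mathsf R^{-j}$ for $j=0,\dots,\tau-1$ gives a control $H^0$ on $[0,\tau]$, with $\|H^0-I\|\le\eta/2$, that maps $\mathcal P(e_1)$ onto $\mathcal P(e_2)$. For this control $M_{11}=0$ and $M_{21}$ is invertible.

When $u$ is varied in the first piece, the image plane varies submersively in the Grassmannian. Near $\mathcal P(e_2)$ a chart is given by $M_{11}M_{21}^{-1}$. Hence $M_{11}$ itself is a submersion at $H^0$. So there is an affine family $H_\theta$ through $H^0$ with $M_{11}=\theta+o(|\theta|)$. Choose $\theta_0$ so small that $\|H_\theta-I\|\le\eta$ and $|M_{11}-\theta|\le\theta_0/4$ for $|\theta|\le\theta_0$. Finally, cut off $H_\theta-I$ near the endpoints and mollify it in time. This changes it arbitrarily little in $L^1$, uniformly in $\theta$, and \eqref{eq:M} follows.
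\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\ell$ and $\ell'$ be the densities of $N(\mu,I-\Pi)$ and $N(\mu',I-\Pi')$ relative to the standard Gaussian measure $\mathbb G$, where $0\preceq\Pi,\Pi'\preceq\frac12I$. Then
\[
\int\ell\ell'\,\dd\mathbb G\le\exp\big(\ip\mu{\mu'}+\tr(\Pi\Pi')\big).
\]
\end{lemma}
\begin{proof}
Let $g\sim N(0,\Pi)$ and $g'\sim N(0,\Pi')$ be independent, and extend the inner product bilinearly to complex vectors. Comparing Laplace transforms shows that
\[
\ell(x)=\E\exp\big(\ip{\mu+ig}x-\tfrac12\ip{\mu+ig}{\mu+ig}\big),
\]
and the expectation converges absolutely. Hence
\[
\int\ell\ell'\,\dd\mathbb G=\E e^{\ip{\mu+ig}{\mu'+ig'}}\le e^{\ip\mu{\mu'}}\,\E e^{-\ip g{g'}}=e^{\ip\mu{\mu'}}\det(I-\Pi\Pi')^{-1/2}.
\]
The eigenvalues of $\Pi\Pi'$ lie in $[0,1/4]$, where $-\frac12\log(1-s)\le s$.
\end{proof}

\end{document}
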